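# A Note on the Optimal Comparison of Continuous and Discrete Covering Numbers

Claude

*Autonomous unpublished manuscript*

The covering number of a ball in a Hilbert space of continuous functions can be measured on a compact set $X$ or on a finite subset. Pontil showed that the two numbers are close when the subset is a fine net of $X$. We show that far fewer points suffice, and we determine the cost of using them. If the logarithm of the covering number is about $k$, a net of $M$ points can be replaced by $m$ of its points at the cost of a factor of order $\sqrt{\ln(M/k)/\ln(m/k)}$ in the radius. A reproducing kernel Hilbert space shows that our estimate is optimal. For Hölder functions it follows that the Vapnik–Chervonenkis and Cucker–Smale sample complexity bounds are comparable in every dimension.

## 1. INTRODUCTION

Let $X\subset\mathbb R^n$ be compact, let $\mathcal H$ be a real Hilbert space continuously embedded in $C(X)$, and let $B_R$ be its ball of radius $R$. We write $\mathcal N(B_R,\eta)$ for the least number of closed balls of radius $\eta$, with centers in $B_R$, that cover $B_R$ in the uniform norm. When the maximum is taken only over a finite set $\mathbf x\subset X$ we write $\mathcal N_{\mathbf x}(B_R,\eta)$. The first number appears in the learning bounds of Cucker and Smale [7], and the second in those of Vapnik and Chervonenkis [3,16].

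Pontil [12] compared them under the hypothesis

$$|f(x)-f(t)|\le\|f\|_{\mathcal H}\,\Delta(\|x-t\|),\tag{1}$$

where we take $\Delta$ to be nondecreasing, with $\Delta(\xi)\to0$ as $\xi\to0$. For a finite set $\mathbf z$ with $\nu(\mathbf z)=\max_{x\in X}\operatorname{dist}(x,\mathbf z)$ he proved

$$\mathcal N\big(B_R,\eta+2R\Delta(\nu(\mathbf z))\big)\le\mathcal N_{\mathbf z}(B_R,\eta)\le\mathcal N(B_R,\eta).\tag{2}$$

If $\Delta(\xi)=O(\xi^s)$, this calls for about $\eta^{-n/s}$ points, however small the covering number may be. For this reason the comparison of sample complexities in [12] requires a restriction on $n$.

Smaller sets can be reached through the fat-shattering dimension $v$, which is controlled by the discrete covering numbers. Improving on [3], Rudelson and Vershynin [13] bounded the entropy at scale $t$ of a $[-1,1]$-valued class on $M$ points by $Cv\ln(M/vt)\ln^{\alpha}(M/v)$, with $v$ taken at scale $c\alpha t$. Recent results for a fixed class and scale are in [2]. In Hilbert space, a volume estimate of Li and Siegel [11] and the Maurey–Carl inequality [5] give a loss of order $\sqrt{\ln M}$ in the radius, outside a subspace of small dimension. These arguments use only about as many points as the entropy itself, and gain nothing from a larger sample. The theorem below gives the optimal gain for every sample size.

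**Theorem 1** *For every $\tau_0>0$ there is a constant $C$, depending only on $\tau_0$, with the following property. Let $\mathbf z\subset X$ have $M$ points, let $k\ge1$, and let $m$ be an integer with $2k\le m\le M$. Suppose that*

$$\ln\mathcal N_{\mathbf x}(B_R,\eta)\le k\qquad\text{for all }\mathbf x\subset\mathbf z\text{ with }|\mathbf x|=m.\tag{3}$$

*Then, for every $\tau\ge\tau_0$,*

$$\ln\mathcal N_{\mathbf z}(B_R,C\lambda\eta)\le(1+\tau)k,\qquad\text{where}\quad\lambda^2=1+\frac{\min\{k,\ \tau^{-1}\ln(M/k)\}}{\ln(m/k)}.\tag{4}$$

*In particular, if (1) holds,*

$$\ln\mathcal N\big(B_R,\,C\lambda\eta+2R\Delta(\nu(\mathbf z))\big)\le(1+\tau)k.\tag{5}$$

The additive error in (5) is that of the net $\mathbf z$, although the hypothesis involves only $m$ points at a time. With $m\approx k(M/k)^{1/r}$ points the radius is multiplied by $O(\sqrt r)$. At the other extreme, $\tau=\ln(M/k)/\ln(m/k)$ gives a constant factor in the radius and an entropy that grows at most in proportion to $\ln(M/k)$. No assumption is made on the growth of the covering numbers as $\eta\to0$.

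Section 2 proves Theorem 1 and applies it to sample complexity. Section 3 treats reproducing kernels and shows that $\lambda$ cannot be improved.

## 2. FROM A NET OF $X$ TO ITS SMALL SUBSETS

The factor $\sqrt r$ comes from summing $r$ independent copies of a random vector and dividing by $\sqrt r$, which cannot decrease differential entropy. We first remove a subspace of small dimension, so that what remains has little entropy at large scales. We then use the summation idea in two different ways, inside the subspace and on its orthogonal complement.

### 2.1. Notation and tools

We work in a finite-dimensional Euclidean space with norm $|\cdot|$, unit ball $D$ and standard Gaussian vector $G$. The convex hull of $S\cup-S$ is $[S]$, and $U^\circ$ is the polar of $U$. The number of translates of $V$ needed to cover $U$ is $N(U,V)$, and

$$N(U,t)=N(U,tD),\qquad\rho_j(U)=\inf\{t>0:\ln N(U,t)\le j\}\quad(j>0).$$

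The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_\kappa$ may depend on a parameter $\kappa$. We write $H,h,I,\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy.

The duality theorem of Artstein, Milman and Szarek [4] gives an absolute constant $C_0$ such that, for symmetric compact convex $U$,

$$\ln N(U,C_0D)\le C_0\ln N(D,U^\circ),\qquad\ln N(D,C_0U^\circ)\le C_0\ln N(U,D).\tag{6}$$

The Maurey–Carl inequality [5] states that, for $S\subset bD$,

$$\rho_j([S])\le Cb\sqrt{\ln(2+|S|/j)/j}.\tag{7}$$

We use two inequalities from [10].

- *Sudakov.* A $t$-separated set $V$ satisfies $t\sqrt{\ln|V|}\le C\,\mathbb E\max_{v\in V}\langle v,G\rangle$.
- *Lévy.* For independent symmetric vectors $\xi_l$ in a normed space, each of the events $\max_l\|\xi_l\|>t$ and $\max_l\|\xi_1+\dots+\xi_l\|>t$ has probability at most $2\,\mathbb P(\|\sum_l\xi_l\|>t)$.

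Besides the chain rule and Fano's inequality [6], we need the entropy power inequality. For i.i.d. $Y_l$ with a density and any fixed signs, it gives

$$h\Big(r^{-1/2}\sum_{l=1}^r\pm Y_l\Big)\ge h(Y_1).\tag{8}$$

A law with mean $y$ has relative entropy at least $|y|^2/2$ with respect to the law of $G$. Hence every random vector $w$ satisfies

$$\mathbb E\langle w,G\rangle\le\big(2I(w;G)\,\mathbb E|w|^2\big)^{1/2}.\tag{9}$$

Finally, let $u$ be independent of $G$ and put $Y=u+\sigma G$. The I-MMSE formula [8], together with the monotonicity of the mean square error in $\sigma$, gives

$$\mathbb E\big|u-\mathbb E[u\mid Y]\big|^2\le2\sigma^2I(u;Y).\tag{10}$$

### 2.2. Removing a subspace

In Lemmas 1 and 2, $A$ is a finite set, $S$ ranges over its subsets, $0<\kappa<1$, $k\ge1$, and $m=ke^p\ge2k$ is an integer.

**Lemma 1** *Suppose that $\ln N([S],1)\le C_0k$ whenever $|S|\le m$. Then there is a subspace $E$ with $\dim E\le2\kappa k$ such that the orthogonal projection $\Pi$ onto $E^\perp$ satisfies $\Pi A\subset C_\kappa\sqrt k\,D$ and*

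$$\rho_j(\Pi[S])\le C_\kappa(k/j)^6\qquad(0<j\le k,\ \ |S|\le ke^{p/2}).$$

**Proof:** We start with the volume argument of [11]. Put $d_0=\lfloor\kappa k\rfloor$ and choose $d_0+1\le m$ elements of $A$, each as far as possible from the span of the preceding ones. If the last distance is $t>0$, then

$$(2t)^{d_0+1}/(d_0+1)!\le e^{C_0k}\operatorname{vol}(D_{d_0+1}),$$

where $D_{d_0+1}$ is the unit ball of dimension $d_0+1$. So $t\le C_\kappa\sqrt k$. Let $\Pi_0$ be the orthogonal projection whose kernel is spanned by the first $d_0$ elements. Then $\Pi_0A\subset C_\kappa\sqrt k\,D$. From now on $|S|\le ke^{p/2}$. By (7),

$$\ln N(\Pi_0[S],t)\le C_\kappa k/t\qquad(t\ge\max\{p,1\}).\tag{11}$$

Fix a large $T_*$, depending on $\kappa$, and put $T_0=p$ and $T_{i+1}=T_i^{0.9}$. As long as $T=T_i\ge T_*$, we construct an orthogonal projection $\Pi_{i+1}$ whose range has codimension at most $Ck/\ln T$ in the range of $\Pi_i$, and such that for all $S$

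$$\ln N(\Pi_{i+1}U_S,T^{0.9})\le CkT^{-0.2},\qquad U_S=2\Pi_i[S]\cap2TD.\tag{12}$$

Work in the range of $\Pi_i$. Choose symmetric $4$-nets $V_S\subset U_S$ with $\ln|V_S|\le Ck$. Let $\mathcal L$ be the convex hull of the matrices $\mathbb E[v(G)G^{\mathsf T}]$, where $v$ is an almost everywhere odd map into some $V_S$.

Take $L\in\mathcal L$ and write $L=\mathbb E[v_\xi(G)G^{\mathsf T}]$, with a random index $\xi$ independent of $G$. Put $r=\lceil T\rceil\le e^{p/2}$ and $\alpha=T^{-1/4}$, and let

$$\bar v=\frac1r\sum_{l=1}^rv_{\xi_l}\big(\alpha G+\sqrt{1-\alpha^2}\,G_l\big),$$

where the $\xi_l$ and $G_l$ are independent copies of $\xi$ and $G$.

Given $G$, the summands are i.i.d. and have norm at most $2T$. The conditional mean $\mathbb E[\bar v\mid G]$ is obtained from the map $\mathbb E_\xi v_\xi$ by multiplying its Hermite component of degree $q$ by $\alpha^q$. The components of degrees zero and one are $0$ and $LG$. Therefore

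$$\mathbb E|\bar v-\alpha LG|^2\le4T^2/r+4\alpha^4T^2\le8T.$$

Given the indices $\xi_l$, the vector $\bar v$ takes at most $e^{CTk}$ values, all in one set $2\Pi_i[S']$ with $|S'|\le m$. Round it to a center $Q$ of a minimal $2$-cover of that set. As the indices are independent of $G$,

$$|\bar v-Q|\le2,\qquad I(Q;G)\le C_0k,\qquad I(\bar v-Q;G)\le CTk.$$

Write the singular value decomposition $\alpha L=\sum_l\sigma_ly_lw_l^{\mathsf T}$ and put $I_l=I(\langle w_l,G\rangle;Q)$. By independence of the coordinates of $G$, $\sum I_l\le C_0k$. The Gaussian rate-distortion bound [6] gives

$$\sum_l\sigma_l^2e^{-2I_l}\le\mathbb E|\alpha LG-Q|^2\le CT.$$

At most $d=20C_0k/\ln T$ indices have $I_l>(\ln T)/20$. Let $\Gamma$ be the orthogonal projection whose kernel is spanned by the corresponding $y_l$. Then $\mathbb E|\Gamma\alpha LG|^2\le CT^{1.1}$, and so $\mathbb E|\Gamma Q|^2\le CT^{1.1}$. Applying (9) to $\Gamma Q$ and to $\Gamma(\bar v-Q)$, we obtain

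$$\operatorname{tr}(\Gamma L)=\alpha^{-1}\mathbb E\langle\Gamma\bar v,G\rangle\le CT^{0.8}\sqrt k.$$

By the minimax theorem, a single symmetric matrix $\Gamma$, with $0\preceq\Gamma\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-\Gamma)\le d$, satisfies this bound on $\operatorname{tr}(\Gamma L)$ for all $L\in\mathcal L$. A maximizer of $\langle\Gamma v,G\rangle$ over $V_S$ can be chosen odd in $G$. Hence

$$\mathbb E\max_{v\in V_S}\langle\Gamma v,G\rangle\le CT^{0.8}\sqrt k\qquad\text{for all }S.$$

Let $\Pi_{i+1}$ be the spectral projection of $\Gamma$ for $[1/2,1]$. It removes at most $2d$ dimensions, and $|\Pi_{i+1}y|\le2|\Gamma y|$. Sudakov's inequality now gives (12).

The part of $\Pi_i[S]$ in a ball of radius $T_i$ lies in a translate of $U_S$. Thus

$$\ln N(\Pi_{i+1}[S],T_{i+1})\le\ln N(\Pi_i[S],T_i)+CkT_i^{-0.2}.$$

Summing and using (11), we bound the left side by $C_\kappa kT_i^{-0.2}$. It follows that the last projection $\Pi$ satisfies $\ln N(\Pi[S],t)\le C_\kappa kt^{-1/6}$ for all $t\ge T_*$, which is the required estimate. The dimensions removed after $\Pi_0$ add up to at most $\sum_iCk/\ln T_i\le Ck/\ln T_*$. This is at most $\kappa k$ for large $T_*$. QED.

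### 2.3. Covering inside the subspace

**Lemma 2** *Suppose that $|A|\le ke^P$ with $P\ge p$, and that $\ln N(D,[S]^\circ)\le k$ whenever $|S|\le m$. If $\dim E\le2\kappa k$, there is $r\le C_\kappa(1+\min\{k,P\}/p)$ such that*

$$\ln N\big(D\cap E,\,10\sqrt{r/\tau}\,[A]^\circ\big)\le k+C\kappa\tau k\qquad(\tau\ge1).$$

**Proof:** We may assume $d=\dim E\ge1$. Put $D_E=D\cap E$ and $V_S=D_E\cap[S]^\circ$, and measure volumes in $E$. The Brunn–Minkowski inequality gives $\operatorname{vol}\frac12(U-U)\ge\operatorname{vol}U$. Applied to the largest piece of a cover of $D_E$, it shows that $\operatorname{vol}V_S\ge e^{-k}\operatorname{vol}D_E$ for $|S|\le m$.

Starting with $S=\emptyset$, keep adding an element of $A$ that multiplies $\operatorname{vol}V_S$ by less than $e^{-k/m}$. This must stop before $m$ steps. Let $Z$ be uniform on the final $V_S$. Then

$$\mathbb P(|\langle Z,a\rangle|>1)\le k/m=e^{-p}\qquad(a\in A).$$

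The tail of a symmetric log-concave variable is log-concave, so $\mathbb P(|\langle Z,a\rangle|>t)\le e^{-pt}$ for $t\ge1$. Consequently $\mathbb E\exp(p|\langle Z,a\rangle|/2)\le2e^{p/2}\le e^{3p/2}$. For $Z'=r^{-1/2}(Z_1+\dots+Z_r)$, with independent copies $Z_i$ of $Z$, Markov's inequality gives

$$\mathbb P\big(|\langle Z',a\rangle|\ge5l\sqrt r\big)\le e^{-rpl}\qquad(l=1,2,\dots).\tag{13}$$

Project $A$ onto $E$ and take a maximal $1/2$-separated subset in the norm whose unit ball is the projection of $[A]$. This yields $A'\subset A$ with $|A'|\le5^d$ and $E\cap[A']^\circ\subset2[A]^\circ$. Let $r$ be the least positive integer with $|A'|e^{-rp/2}\le\kappa k$. It satisfies the stated bound.

For $a\in A'$, let $\zeta_a$ be $\langle Z',a\rangle/(5\sqrt r)$ rounded towards zero. By (13), $H(\zeta_a)\le Ce^{-rp/2}$, so $H(\zeta)\le C\kappa k$. The integer $\ell=\lfloor|Z'|\rfloor+1$ has mean at most $2$, and hence bounded entropy. Given $\zeta$ and $\ell$, the vector $Z'$ lies in a convex set $U$ with

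$$\tfrac12(U-U)\subset\ell V,\qquad V=D_E\cap10\sqrt r\,[A]^\circ.$$

By (8),

$$\ln\operatorname{vol}D_E-k\le h(Z)\le h(Z')\le C\kappa k+Cd+\ln\operatorname{vol}V.$$

The volume bound $N(D_E,V/\sqrt\tau)\le(3\sqrt\tau)^d\operatorname{vol}D_E/\operatorname{vol}V$ completes the proof. QED.

### 2.4. Covering the orthogonal complement

Let $A=-A$ be finite, let $\delta>0$, and let $J$ be an integer with $1\le J\le j$. Call a symmetric convex body $\mathcal G$ *good* for a probability $\pi$ on $A$ if

1. $\delta D\subset\mathcal G$, $A\subset J\mathcal G$ and $\ln N(\mathcal G,2\delta)\le4j$;
2. for independent $a_1,\dots,a_J$ with law $\pi$, with probability at least $1-e^{-5j}$ all the sums $J^{-1}\sum_{t\in T}a_t$, $T\subset\{1,\dots,J\}$, belong to $\mathcal G$.

The next lemma is the main step. It passes from averages of independent samples to arbitrary convex combinations.

**Lemma 3** *Suppose that every probability on $A$ has a good body. If $P\ge4$, $\tau\ge1$, $S\subset A$ and $|S|\le je^P$, then*

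$$\rho_{C\tau j}([S])\le C\delta\sqrt{1+JP/(\tau j)}.$$

**Proof:** We begin with two facts about the norm $\|\cdot\|$ whose unit ball is a good body. Put $\sigma=\delta/\sqrt j$.

(a) Let a process $v_t$ start at $0$ and have steps of norm at most $b$. Suppose that, given the past at any time $t$, it later moves farther than $b$ from $v_t$ with probability at most $1/2$. Restarting at each such exit gives $\mathbb P(\max_t\|v_t\|>2bl)\le2^{-l}$ for integers $l\ge1$. Hence $\mathbb E\|v_t\|^2\le Cb^2$. This is the stopping argument of Hoffmann-Jørgensen; see [10].

(b) If a finitely valued $v$ satisfies $\mathbb E\|v\|^2\le C$ and $I(v;G)\le2j$, then

$$h(\sigma G+v)\le h(\sigma G)+Cj.\tag{14}$$

To see this, let $\ell=\lfloor\|v\|\rfloor+1$, round $v/\ell$ to a center of a minimal $2\delta$-cover of the body, and multiply by $\ell$. The result $Q$ has $H(Q)\le4j+C$, and $w=v-Q$ has $\mathbb E|w|^2\le C\delta^2$. Comparison with the density of $\sigma G$ gives

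$$h(\sigma G+v)\le H(Q)+h(\sigma G+w)\le H(Q)+h(\sigma G)+\frac{\mathbb E\langle w,G\rangle}{\sigma}+\frac{\mathbb E|w|^2}{2\sigma^2},$$

and (9) yields (14).

*Step 1: a law on a separated set.* Let $\mathcal P_0\subset[S]$ be $\varrho$-separated, with $\varrho>0$ to be chosen. For each $u\in\mathcal P_0$ fix a probability $\mu_u$ on $S'=S\cup-S$ with mean $u$. Put $\beta=\tau j/P$.

The integer vector $\lfloor\beta\mu_u\rfloor$ takes at most $(e+e|S'|/\beta)^\beta\le e^{2\tau j}$ values. It is therefore constant on some $\mathcal P\subset\mathcal P_0$ with $|\mathcal P|\ge e^{-2\tau j}|\mathcal P_0|$. The measures $\mu_u$, $u\in\mathcal P$, are dominated by one measure of mass at most $1+|S'|/\beta\le e^{2P}$. So, if $u$ has any law on $\mathcal P$ and $a$ is drawn from $\mu_u$, then $I(u;a)\le2P$.

Choose the law $\gamma$ on $\mathcal P$ that maximizes $H(u)-\beta I(u;a)$. Comparison with the uniform law gives

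$$H(\gamma)\ge\ln|\mathcal P|-2\tau j.\tag{15}$$

Let $W$ be independent of $a$ given $u$. Comparison with the conditional laws of $u$ given $W$ gives $H(u)-\beta I(u;a)\ge H(u\mid W)-\beta I(u;a\mid W)$, that is,

$$\beta I(a;W)\le I(u;W).\tag{16}$$

This is a strong data processing inequality in the sense of [1].

*Step 2: averaging.* Let $r$ be the least even integer with $r\beta\ge C_1J$, where the absolute constant $C_1$ is fixed in Step 4. Then $r\le C(1+JP/(\tau j))$. Let $\omega=(u_1,\dots,u_r)$ have law $\gamma^{\otimes r}$, and put $\bar u=r^{-1}\sum_l(-1)^lu_l$.

Given $\omega$, generate $a$ by choosing $l$ uniformly, drawing from $\mu_{u_l}$, and multiplying by $(-1)^l$. Then $\mathbb E[a\mid\omega]=\bar u$. If $W$ is independent of this draw given $\omega$, conditioning on $l$ and using (16) gives

$$I(a;W)\le\frac1{r\beta}\sum_lI(u_l;W)\le\frac{I(\omega;W)}{C_1J}.\tag{17}$$

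Let $\pi$ be the unconditional law of $a$, and fix a good body $\mathcal G$ for $\pi$.

*Step 3: two walks with the same marginals.* Given $\omega$, let $a_1,\dots,a_J$ be independent copies of $a$. With $G$ independent of all these, define

$$Y_0=\sigma G,\qquad Y_t=Y_{t-1}+\chi_t(Y_{t-1})\,a_t/J.$$

Here $\pi_{t,y}$ is the law of $a_t$ given $Y_{t-1}=y$, and $\chi_t(y)$ is $1$ if $\mathrm{KL}(\pi_{t,y}\|\pi)\le j/J$ and $0$ otherwise.

We compare this walk with its Markovian projection, a device known from [9]. Start from $\tilde Y_0=\sigma\tilde G$, with $\tilde G$ standard Gaussian. At the state $\tilde Y_{t-1}=y$, draw $\tilde a_t$ from $\pi_{t,y}$ if $\chi_t(y)=1$ and from $\pi$ otherwise. Then set $\tilde Y_t=y+\chi_t(y)\tilde a_t/J$. By induction, $\tilde Y_t$ and $Y_t$ have the same law.

Given any past, the remaining $\tilde a_t$ have relative entropy at most $j$ with respect to independent draws from $\pi$. For any event $\mathcal E$ we have $\mathbb P(\mathcal E)\ln(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. By goodness, the probability that some subsum of the remaining $\tilde a_t/J$ leaves $\mathcal G$ is therefore at most $(j+\ln2)/(5j)<1/2$. Thus (a) applies to $v_t=\tilde Y_t-\sigma\tilde G$, and $\mathbb E\|v_t\|^2\le C$.

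The vector $v_t$ is determined by the $\tilde a_i$ and the $J$ bits $\chi_i$. Hence $I(v_t;\tilde G)\le j+J\ln2\le2j$, and (14) gives $h(Y_t)=h(\tilde Y_t)\le h(\sigma G)+Cj$. For the original walk, conditioning also on all the $a_i$ and $\chi_i$ gives $h(Y_t\mid\omega)\ge h(\sigma G)-J\ln2$. We conclude that

$$I(\omega;Y_t)\le C_2j\qquad(0\le t\le J),\tag{18}$$

where $C_2$ does not depend on $C_1$.

*Step 4: the size of $\bar u$.* Take $C_1=1000C_2$. By Markov's inequality, (17) and (18),

$$\mathbb P\big(\chi_t(Y_{t-1})=0\big)\le(J/j)\,I(a_t;Y_{t-1})\le0.001.$$

So $\bar\chi=J^{-1}\sum_t\chi_t(Y_{t-1})$ is less than $1/2$ with probability at most $0.002$.

Choose $g=g(\omega)\in\mathcal G^\circ$ with $\langle g,\bar u\rangle=\|\bar u\|$. Then $|g|\le1/\delta$. Given $\omega$ and the past, $a_t$ has mean $\bar u$, so $\mathbb E\langle g,Y_J\rangle=\mathbb E[\bar\chi\|\bar u\|]$.

Couple the two walks so that $Y_J=\tilde Y_J$ and, given this common value, the second walk is independent of $\omega$. Then $I(g;\tilde G)\le I(\omega;Y_J)\le C_2j$. By (9),

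$$\mathbb E[\bar\chi\|\bar u\|]=\sigma\,\mathbb E\langle g,\tilde G\rangle+\mathbb E\langle g,v_J\rangle\le(\sigma/\delta)\sqrt{2C_2j}+\mathbb E\|v_J\|\le C.$$

It follows that $\mathbb P(\|\bar u\|>C_3)\le0.01$ for an absolute constant $C_3$.

*Step 5: return to one copy.* The vector $\bar u$ is the sum of the $r/2$ independent symmetric vectors $(u_{2l}-u_{2l-1})/r$. By Lévy's inequality, $\mathbb P(\|u_2-u_1\|\le C_3r)^{r/2}\ge0.98$. Hence some ball $\mathcal B=u_0+C_3r\mathcal G$ has $\gamma(\mathcal B)^{r/2}\ge0.98$. Let $\gamma'$ be $\gamma$ conditioned on $\mathcal B$. Then

$$\gamma'^{\otimes r}\le2\gamma^{\otimes r},\qquad H(\gamma)\le\ln2+H(\gamma')+0.02\ln|\mathcal P|.$$

Under $\gamma'^{\otimes r}$ the $r/2$ summands are i.i.d. and have norm at most $2C_3$. By Lévy's inequality their partial sums leave $C_3\mathcal G$ with probability at most $0.04$. So (a) gives $\mathbb E\|\bar u\|^2\le C$ under this law.

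Now let $u$ have law $\gamma'$, and let $G$ be independent of $u$ and $\bar u$. By (8) and (14),

$$I(u;u+\sqrt r\sigma G)\le h(\bar u+\sigma G)-h(\sigma G)\le Cj.$$

By (10), $u$ can be estimated from $u+\sqrt r\sigma G$ with mean square error at most $Cr\delta^2$. Take $\varrho$ to be a large absolute multiple of $\sqrt r\,\delta$. Then $u$ can be identified with error probability at most $1/2$, and Fano's inequality gives $H(\gamma')\le Cj+\frac12\ln|\mathcal P|$. Together with (15), this gives $\ln|\mathcal P|\le C\tau j$, and so $\ln|\mathcal P_0|\le C\tau j$. A maximal $\varrho$-separated set is a $\varrho$-cover, which proves the lemma. QED.

**Lemma 4** *There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$ and $k\ge1$, and let $A=-A\subset\sqrt k\,D$ be finite. Suppose that $\rho_j([S])\le(k/j)^6$ for $0<j\le k$ and all $S\subset A$ with $|S|\le ke^p$. Then, for $0<j\le k$, $\tau\ge1$, $P\ge p$ and $S\subset A$ with $|S|\le je^P$,*

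$$\rho_{\tau j}([S])\le C(k/j)^6\sqrt{1+\min\{j,P/\tau\}/p}.$$

**Proof:** Let $\Lambda\ge1$ be the least number such that

$$\rho_j([S])\le\Lambda(k/j)^6\sqrt{P/p}\qquad(0<j\le k,\ \ P\ge p,\ \ |S|\le je^P).$$

It is finite, since $\Lambda\le\sqrt k$. We shall bound $\Lambda$ by a constant plus a small multiple of itself. Fix $\theta\in(0,1/2)$ and let $p_0$ be large in terms of $\theta$. The constants $C$ below do not depend on $\theta$.

Put $t=\max\{\rho_j([S]):|S|\le e^j+1\}$. A subset of $A$ with mutual distances greater than $2t$ has at most $e^j$ elements. A maximal such subset $S$ satisfies $[A]\subset[S]+2tD$. Hence $\rho_j([A])\le3t$, which gives

$$\rho_j([A])\le\begin{cases}3(k/j)^6,&j\le p/2,\\[2pt]3\Lambda(k/j)^6\sqrt{2j/p},&j\ge p/2.\end{cases}\tag{19}$$

Now fix $p/2\le j\le k$ and, for the next three steps, divide $A$ by $(k/j)^6$. Then $A\subset\sqrt j\,D$. Put $J=\lceil j/(\theta p)\rceil\le j$, and define

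$$\delta_0=w_0=1,\qquad\delta_i=\Lambda(i+1)^{12}2^{(i+1)/2},\qquad w_i=80\,\theta\,2^{-i}\quad(i\ge1).$$

The hypothesis for $i=0$, and the definition of $\Lambda$ for $i\ge1$, give

$$\ln N([S],\delta_i)\le j/(i+1)^2\qquad\text{if }|S|\le j\exp(2^ip).\tag{20}$$

Let $\pi$ be a probability on $A$. We construct a good body for it.

*Step 1: averages with bounded density.* Put $h_i=\exp(2^{i-1}p)$ and

$$Z_i=\Big\{\int\phi(a)\,a\,d\pi:\ \int|\phi|\,d\pi\le1,\ \ |\phi|\le h_i\Big\}.$$

Following Maurey's method, draw a sample $S$ of $\lceil jh_i\rceil$ points from $\pi$. For a fixed point of $Z_i$, the sample mean of $\phi(a)a$ has mean square error at most $1$, and the sample mean of $|\phi|$ has expectation at most $1$. So that point lies in $4[S]+2D$ with probability at least $1/2$. For any finite subset of $Z_i$, some sample therefore captures half of it. Apply this to a set with mutual distances greater than $12\delta_i$. By (20),

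$$\ln N(Z_i,12\delta_i)\le j/(i+1)^2+\ln2.\tag{21}$$

*Step 2: replacing sample points.* We use a ghost sample with long lists, in the spirit of [16,15]. Let $a_1,\dots,a_J$ be independent with law $\pi$. Put $L_i=\lceil\exp(2^{i-2}p)\rceil$ and $b_i=40j/(2^ip)$. We use the levels $i=0,1,\dots$ up to and including the first one with $b_i<1$. There are at most $j$ of them.

At level $i$, place each $a_t$ first in a list with $L_i-1$ fresh independent draws from $\pi$. For $T\subset\{1,\dots,J\}$, a *selection* chooses one position from each list indexed by $T$. Call a selection *bad* if every selection whose sum is within $2\delta_i|T|$ of its own agrees with it in more than $b_i$ positions.

By (20), the selections split into at most $e^j$ classes, in each of which the sums are within $2\delta_i|T|$ of one another. A class that contains a bad selection makes up a fraction at most $2^JL_i^{-b_i}\le2^Je^{-10j}$ of all selections. By exchangeability, the selection $(a_t)_{t\in T}$ is bad with probability at most $2^Je^{-9j}$.

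Let $\mathcal E$ be the event that it is not bad for any $T$ and any level. Then

$$\mathbb P(\mathcal E^c)\le j4^Je^{-9j}\le e^{-6j}.$$

On $\mathcal E$, start from any $T_0$. At level $i$, replace $(a_t)_{t\in T_i}$ by a selection with a nearby sum that agrees with it only on a set $T_{i+1}$ of size at most $b_i$. Then $|T_i|\le w_iJ$, and after the last level no original term remains. Therefore

$$\Big|\frac1J\sum_{t\in T_0}a_t-\sum_i\int a\,d\mu_i\Big|\le2\sum_iw_i\delta_i,\tag{22}$$

where $\mu_i$ gives weight $1/J$ to each fresh point selected at level $i$, and has mass at most $w_i$.

*Step 3: the body.* With probability at least $1-2e^{-6j}\ge1-e^{-5j}$, the sample $(a_t)$ is such that $\mathcal E$ has conditional probability at least $1/2$. For such a sample, average (22) over the fresh points, conditioned on $\mathcal E$. The average of $\mu_i$ is at most $2L_i\pi\le w_ih_i\pi$ and has mass at most $w_i$. Its first moment therefore lies in $w_iZ_i$.

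Put

$$\delta=12\sum_iw_i\delta_i+6\theta\Lambda\le C(1+\theta\Lambda),\qquad\mathcal G=\sum_iw_iZ_i+J^{-1}[A]+\delta D.$$

We have just verified condition 2. By (19), $\rho_j(J^{-1}[A])\le6\theta\Lambda$. Together with (21), this gives

$$\ln N(\mathcal G,2\delta)\le j\sum_{i\ge0}(i+1)^{-2}+j\ln2+j\le4j.$$

So $\mathcal G$ is good.

*Step 4: closing the estimate.* Apply Lemma 3 and undo the scaling. For $|S|\le je^P$ we obtain

$$\rho_{C\tau j}([S])\le C(k/j)^6(1+\theta\Lambda)\sqrt{1+P/(\theta\tau p)}.\tag{23}$$

By (19) this also holds for $j\le p/2$. Applying it with $j/C$ and $2P$ in place of $j$ and $P$, we may replace the index $C\tau j$ by $\tau j$, at the cost of a larger constant on the right.

Taking $\tau=1$ now gives $\Lambda\le C\theta^{-1/2}+C\theta^{1/2}\Lambda$. Fix $\theta$ with $C\theta^{1/2}\le1/2$. Then $\Lambda$ is bounded by an absolute constant, and (19) and (23) give the lemma. QED.

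### 2.5. The comparison theorem

**Proof of Theorem 1:** We may assume $\tau_0\le1$. Put $p=\ln(m/k)$, $P=\ln(M/k)$ and $\tau'=\tau/\tau_0$. Let $K_x\in\mathcal H$ represent evaluation at $x$, and work in the span of

$$A=\{RK_x/\eta:x\in\mathbf z\}.$$

By (3), $\ln N(D,[S]^\circ)\le k$ for $S\subset A$ with $|S|\le m$. By (6), Lemma 1 applies to $A/C_0$. Let $E$ and $\Pi$ be the resulting subspace and projection. We claim that

$$\rho_{\kappa\tau'k}(\Pi[A])\le C_\kappa\lambda.$$

If $p\ge2p_0$, apply Lemma 4 to $\Pi(A\cup-A)/C_\kappa$, with $j=\kappa k$ and with $p/2$, $P+\ln(1/\kappa)$, $\tau'$ in place of $p$, $P$, $\tau$. If $p<2p_0$, the inclusion $\Pi A\subset C_\kappa\sqrt k\,D$ and (7) bound the left side by $C_\kappa\sqrt{\min\{k,P/\tau'\}}\le C_\kappa\lambda$. This proves the claim.

Duality (6) in $E^\perp$, and Lemma 2 in $E$, give

$$\ln N(D\cap E^\perp,C_\kappa\lambda[A]^\circ)\le C\kappa\tau'k,\qquad\ln N(D\cap E,C_\kappa\lambda[A]^\circ)\le k+C\kappa\tau'k.$$

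Add the two covers and take $\kappa$ to be a small absolute multiple of $\tau_0$. Then $\ln N(D,C_\kappa\lambda[A]^\circ)\le(1+\tau)k$. Moving the centers into $D$ at most doubles the radius, and (4) follows. Inequality (5) follows from (4) and (2). QED.

**Corollary 1** *Suppose that (1) holds with $\Delta(\xi)=O(\xi^s)$, $s>0$, and let $0<\tau\le1/2$. Let $\eta$ be sufficiently small and suppose that $\ell=\ln\mathcal N(B_R,\eta)\ge2$. For every integer $m\ge2\ell$ there is a set $\widehat{\mathbf x}$ of at most $m$ points such that*

$$\ln\mathcal N_{\widehat{\mathbf x}}\Big(B_R,\frac{\eta}{C_\tau\hat\lambda}\Big)\ge(1-\tau)\ln\mathcal N(B_R,\eta),\qquad\hat\lambda^2=1+\frac ns\cdot\frac{\ln(1/\eta)}{\ln(m/\ell)}.$$

**Proof:** For small $\eta$ there is a set $\mathbf z$ with $2R\Delta(\nu(\mathbf z))\le\eta/2$ and $|\mathbf z|\le\eta^{-2n/s}$. If $|\mathbf z|\le m$, take $\widehat{\mathbf x}=\mathbf z$ and use (2). Otherwise, if no such subset existed, (5) with $k=(1-\tau)\ell$ would give $\ell\le(1-\tau^2)\ell$. QED.

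**Remark 1:** For every fixed $\alpha>0$, about $\ell\eta^{-\alpha}$ points therefore suffice, with a factor $C_\tau\sqrt{1+n/(s\alpha)}$ in the radius. Inequality (2) needs about $\eta^{-n/s}$ points.

**Remark 2:** The set $\widehat{\mathbf x}$ depends on $\mathcal H$, $R$ and $\eta$, and the proof does not construct it. This is harmless below, where a supremum over all samples is taken.

### 2.6. Consequences for sample complexity

For accuracy $\epsilon$ and sample size $m$, the two bounds on the failure probability compared in [12] are

$$\delta_{\rm VC}(\epsilon,m)=12m\sup_{|\mathbf x|\le2m}\mathcal N_{\mathbf x}(B_R,\epsilon/6)\,e^{-\epsilon^2m/36},\qquad\delta_{\rm CS}(\epsilon,m)=2\,\mathcal N(B_R,\epsilon/8)\,e^{-\epsilon^2m/8}.$$

The right side of (2) gives $\delta_{\rm VC}(3\epsilon,m)\le6m\,\delta_{\rm CS}(\epsilon,m)$. In [12] a converse is obtained when $\ln\mathcal N(B_R,\eta)$ grows like $\eta^{-q}$ and $n\le s(2+q)$. Neither assumption is needed.

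**Corollary 2** *Suppose that (1) holds with $\Delta(\xi)=O(\xi^s)$. For all sufficiently small $\epsilon$ and all $m$ with $\delta_{\rm VC}(\epsilon,m)\le1$,*

$$\delta_{\rm CS}\big(C(1+n/s)^{1/4}\epsilon,\ m\big)\le\delta_{\rm VC}(\epsilon,m),$$

*where $C$ is an absolute constant.*

**Proof:** Put $k=\epsilon^2m/36$ and $\tau=\sqrt{1+n/s}$. The assumption gives $k\ge1$ and $\ln\mathcal N_{\mathbf x}(B_R,\epsilon/6)\le k$ for $|\mathbf x|\le2m$. Choose $\mathbf z$ with $2R\Delta(\nu(\mathbf z))\le\epsilon$ and $|\mathbf z|\le\epsilon^{-2n/s}$.

If $|\mathbf z|\ge2m$, apply Theorem 1 with subsets of size $2m$. Since $\ln(2m/k)\ge2\ln(1/\epsilon)$, we have $\lambda^2\le1+n/(s\tau)\le2\tau$. If $|\mathbf z|<2m$, use (2). In both cases

$$\ln\mathcal N(B_R,C\sqrt\tau\,\epsilon)\le2\tau k$$

for some absolute $C\ge1$. Hence

$$\delta_{\rm CS}(8C\sqrt\tau\,\epsilon,m)\le2e^{2\tau k-288\tau k}\le2e^{-k}\le\delta_{\rm VC}(\epsilon,m).$$

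QED.

## 3. REPRODUCING KERNELS AND OPTIMALITY

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$. Then (1) holds with

$$\Delta(\xi)^2=\sup_{\|x-t\|\le\xi}\big(K(x,x)+K(t,t)-2K(x,t)\big).$$

Since $\lambda^2\le1+k/\ln(m/k)$ for every $M$, the net in (5) may be taken arbitrarily fine. Thus, if $1\le k\le m/2$ and $\ln\mathcal N_{\mathbf x}(B_R,\eta)\le k$ for all sets of at most $m$ points, then

$$\ln\mathcal N\Big(B_R,\,C\eta\sqrt{1+k/\ln(m/k)}\Big)\le2k.$$

This estimate involves neither the dimension nor the smoothness of the kernel. The simplest kernel shows that it, and Theorem 1 in general, cannot be improved.

**Theorem 2** *Let $k,m,M$ be as in Theorem 1. Let $X=\mathbf z$ have $M$ points, and let $K(x,t)$ be $1$ for $x=t$ and $0$ otherwise. There is $\eta>0$ such that (3) holds with $R=1$, while*

$$\ln\mathcal N(B_1,c\lambda\eta)>(1+\tau)k\qquad\text{for }1\le\tau\le\frac{\ln(M/k)}{\ln(m/k)},$$

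*where $c>0$ is an absolute constant.*

**Proof:** Here $B_1$ is the Euclidean unit ball of $\mathbb R^M$, and its restriction to $m$ points is that of $\mathbb R^m$. By Schütt's theorem [14], for $1\le l\le2d$ the least radius at which $e^l$ cubes cover the unit ball of $\mathbb R^d$ is within absolute constants of

$$\min\Big\{1,\sqrt{\ln(2+d/l)/l}\Big\}.$$

Write $p=\ln(m/k)$ and $P=\ln(M/k)$. Taking $d=m$ and $l=k$, we see that (3) holds with $\eta=C\sqrt{\min\{k,p\}/k}$.

Now take $d=M$ and $l=(1+\tau)k$. Since $\tau\le P/\ln2$, we have $l\le3kP\le2M$ and $\ln(2+M/l)\ge cP$. Thus the entropy exceeds $l$ at radius $c\sqrt{\min\{k,P/\tau\}/k}$. Finally, $P/\tau\ge p$ implies

$$\frac{\min\{k,P/\tau\}}{\min\{k,p\}}\ge\frac{\lambda^2}2.$$

QED.

If $K$ is of class $C^2$ on a neighborhood of $X\times X$, then $\Delta(\xi)=O(\xi)$, and Corollary 2 applies with $s=1$. For such kernels, [12] obtains the same sample complexity from both bounds when $n\le2+q$, and leaves open whether higher derivatives allow this condition to be relaxed. Corollary 2 removes the condition without using further derivatives. We have not determined the best constant in (4).
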